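# Latent Functional Graphical Models: Hidden Structure Can Be Discovered and Optimized in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline data-driven optimization can improve greatly on the best design in a dataset when the objective is a sum of terms over the small cliques of a graph, called its functional graphical model (FGM). Existing guarantees assume that we know the coordinates in which this graph is sparse. In a Gaussian latent space we do not: the inputs cannot distinguish between rotations, and a rotation can turn an empty graph into a complete one. We show that this obstacle can be overcome in polynomial time. Suppose that a smooth function of $d$ Gaussian variables has a bounded-degree FGM in an unknown orthonormal basis. For every fixed $\varepsilon$, we use polynomially many noisy offline samples to find a basis and a bounded-degree FGM that represent the function with squared error $\varepsilon d$. If the hidden graph is hyperfinite, as chains, trees, planar graphs and grids are, we also find a design within $\varepsilon d$ of the regularized global optimum. Selecting the best observed design can require exponentially many samples to match this. The cliques may overlap, the components are nonparametric, and we assume no identifiability, genericity or spectral gap.

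## 1 INTRODUCTION

Suppose that we have a fixed table of molecules and their measured activities, and must propose a better molecule without running another experiment. This is offline data-driven optimization (DDO). Good designs usually lie far from every example in the table, so success depends on structure in the objective.

Kuba et al. (2024a) described such structure by *functional graphical models* (FGMs). If the objective is a sum of functions on small cliques, the data need only cover each clique separately. Raw design variables rarely have this property. The authors therefore proposed to learn a Gaussian latent representation, discover an FGM over the latent variables, and optimize the decomposed surrogate. Their regret analysis covers the case in which the coordinates and the graph are given.

The discovery step faces a basic obstacle. Every rotation of a standard Gaussian representation fits the inputs equally well, but rotations destroy sparsity. Kuba et al. (2024b) exhibited a function whose FGM is empty in one Gaussian representation and complete in another. They concluded that testing for edges in a latent space is futile, and instead trained a network to fit a prescribed graph. This leaves the following question open: *if sparse structure exists in unknown latent coordinates, can an efficient algorithm find it and use it?*

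The usual approach would be to prove that the hidden basis is unique and then estimate it. Here the basis need not be unique. A quadratic function has an empty FGM in its eigenbasis, whatever graph generated it. Variables that belong to only one clique can be rotated among themselves. A general objective can be arbitrarily close to such cases, in different ways in different parts of a connected graph.

We instead look for directions that are concentrated near a single vertex of the hidden graph. We find them as singular vectors of exceptionally large draws of a random matrix built from the fluctuations of the Hessian. A bounded number of directions per vertex accounts for nearly all non-quadratic behavior of the objective.

We make three contributions. First, we construct such a *local frame* in polynomial time, for every bounded-degree latent FGM (Theorem 1). Second, we use it to obtain a polynomial-time approximation scheme for DDO on hyperfinite latent graphs (Theorem 2). Some restriction on the graph is needed here, even when the basis is known. Third, for every bounded-degree latent graph, we turn the frame into an orthonormal basis and an explicit sparse FGM (Theorem 3). To our knowledge, these are the first polynomial-time guarantees for general overlapping cliques in an unknown basis.

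## 2 RELATED WORK

**Offline Optimization.** The regret bound of Kuba et al. (2024a) assumes a known FGM and a bound on the correlations between cliques. Their edge test estimates the mean Hessian by Stein's identity. In the eigenbasis of that matrix, the population test reports an empty graph for every function, so it cannot be used to select a basis. Cliqueformer (Kuba et al., 2024b) searches for a representation by gradient descent, without a guarantee that the search succeeds. In general, learnability from samples does not imply that optimization from samples is possible (Balkanski et al., 2017; see also Qian et al., 2026).

**Sparsity in an Unknown Basis.** The closest work is by Ba et al. (2024), who seek a rotation that sparsifies the graph of a function, given its gradients and Hessians. They separate connected components by joint block diagonalization. Within a component, they use nonconvex optimization and grid search, without a polynomial-time guarantee. Our results include connected graphs of any size. Efficient algorithms are also known for sums of ridge functions under non-degeneracy conditions (Janzamin et al., 2015; Oko et al., 2024). With orthogonal directions, that model is a latent FGM with no edges.

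**Techniques.** Rare, large Gaussian contractions have been used to isolate tensor components (Ge and Ma, 2015; Ma et al., 2016). We use them to obtain localization on a graph, with a decay argument in the style of Combes and Thomas (1973). Our counting argument is an elliptical potential argument (Abbasi-Yadkori et al., 2011). Selecting localized columns and orthogonalizing them is a method from electronic structure theory (Damle et al., 2015), which we control by restricted invertibility (Spielman and Srivastava, 2012). Analyzing local search through a partition that the algorithm never computes follows Mustafa and Ray (2010) and Chan and Har-Peled (2012).

## 3 PRELIMINARIES

A graph $\mathcal G$ on $[d]$ is an FGM of a function $g\in C^2(\mathbb R^d)$ if $\partial_i\partial_j g=0$ for all distinct non-adjacent $i,j$. Such a function is a sum of functions on the cliques of $\mathcal G$.

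**Assumption 1 (Latent FGM).** The dataset consists of $N$ independent pairs $(x,y)$ with $x\sim\mathcal N(0,I_d)$, $\mathbb E[y\mid x]=f(x)$ and $\operatorname{Var}(y\mid x)\le1$. The objective is
$$f(x)=g(Ux),$$
where $U$ is orthogonal and $g\in C^3$ has an FGM $\mathcal G$ of maximum degree at most $\Delta$, with $\Delta\ge2$. All partial derivatives of $g$ of orders one, two and three are bounded by $1$ in absolute value, and $|g(0)|\le d$.

This assumption holds throughout. The algorithms know $\Delta$, but not $U$, $\mathcal G$ or $g$. In this normalization, the natural scale of both the variance of $f$ and the gain from optimization is $d$.

A rotation is exactly the ambiguity left by whitening a linear mixture of independent Gaussian factors. In particular, the latent radial-basis tasks of Kuba et al. (2024a) have this form, up to scaling, once their softplus is inverted and the inputs are whitened.

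**Notation.** The letter $C$ denotes constants that depend only on $\Delta$ and may change between occurrences. Accuracy parameters are fixed, and $d$ is sufficiently large in terms of them. We count real arithmetic operations, and treat Gaussian sampling and spectral computations as polynomial-time primitives. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $[X,Y]=XY-YX$.

Our algorithms commute with rotations of the input. **We therefore write all vectors and matrices in the hidden basis, so that $U=I$.** Only the analysis refers to individual coordinates in this basis.

Let $B_r(i)$ be the ball of radius $r$ around $i$ in $\mathcal G$, so that $|B_r(i)|\le2\Delta^r$. We use the truncated metric $\varrho(i,j)=\min\{\operatorname{dist}(i,j),\log_\Delta d\}$, which lets decay bounds absorb estimation errors. Summing over spheres gives
$$\sum_j\Delta^{-2\varrho(i,j)}\le C\qquad\text{for every }i. \tag{1}$$

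## 4 LOCAL FRAMES

This section constructs the directions used by both main algorithms. All proofs are in Appendix B.

### 4.1 Fluctuations of the Hessian

Write
$$H=\nabla^2f(x),\qquad b=\mathbb E\nabla f,\qquad A=\mathbb EH,\qquad D=\mathbb E(H-A)^2.$$
The quantity $v^\top Dv$ measures how far the derivative of $f$ along $v$ is from being affine.

Let $h_\alpha$ be the orthonormal Hermite polynomials, and put $H_\alpha=\mathbb E[Hh_\alpha]$. For a degree $m\ge1$, define
$$Z=\sum_{1\le|\alpha|\le m}\zeta_\alpha H_\alpha,\qquad \Phi(Y)=\mathbb E[ZYZ]=\sum_{1\le|\alpha|\le m}H_\alpha YH_\alpha,$$
where the $\zeta_\alpha$ are independent standard Gaussians. Neither $\Phi$ nor the law of $Z$ depends on the basis used to define the $h_\alpha$.

Let $\Pi_kf$ be the Hermite expansion of $f$ up to degree $k$. We estimate it by the polynomial $\hat f_k$ whose coefficients are the sample means of $yh_\alpha(x)$. Substituting $\hat f_{m+2}$ for $f$ defines $\hat b,\hat A,\hat H_\alpha,\hat Z$ and $\hat\Phi$. The maps $\Phi$ and $\hat\Phi$ preserve the semidefinite order and are self-adjoint for the trace inner product.

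**Lemma 1.**

1. *For every matrix $Y$, we have $\Phi(Y)_{ij}=0$ whenever $\operatorname{dist}(i,j)>2$.*
2. *We have $0\preceq D-\Phi(I)\preceq(C/m)I$.*
3. *If $N\ge d^{Cm}$, then with probability at least $1-d^{-2}$,*
$$\|\hat f_{m+2}-\Pi_{m+2}f\|_{L^2}^2+\|\hat b-b\|^2+\sum_{|\alpha|\le m}\|\hat H_\alpha-H_\alpha\|_F^2\le d^{-40},$$
*and $\|\hat\Phi(Y)-\Phi(Y)\|\le Cd^{-20}\|Y\|$ for all $Y$.*

By the first property, $\Phi$ turns *any* matrix into one that is local in the hidden graph. We can therefore record what remains to be explained in an arbitrary matrix $Y$, and imperfections in earlier steps do not spoil the locality of later ones.

### 4.2 Finding a Localized Direction

**Lemma 2 (Localization).** *There is an integer $L=L(\Delta)$ with the following property. Condition on a dataset satisfying Lemma 1(3). Fix $\nu\in(0,1)$ and a matrix $0\preceq Y\preceq I$ with $\|\hat\Phi(Y)\|\ge\nu$. Among $d^L$ independent copies of $\hat\Phi(Y)\hat Z$, select one of largest norm, and let $u$ be a top left singular vector. With probability at least $1-d^{-5}$, there is a vertex $c$ such that*
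$$|u_i|\le C\Delta^{-3\varrho(i,c)}\ \text{ for all }i,\qquad u^\top\hat\Phi(Y)u\ge\nu^3/C.$$

Distant parts of the random matrix are independent. We draw enough copies to see a very large fluctuation in one place, but too few to see comparable fluctuations in two places at once. This produces a gap between one region and the rest of the graph, even if $f$ looks the same everywhere.

### 4.3 Constructing the Frame

A *located matrix* is a matrix in which every row and every column is assigned a vertex of $\mathcal G$, called its center. Hidden coordinate $i$ has center $i$. We write $\varrho(i,j)$ for the distance between the centers of two indices, and define
$$\|M\|_\star=\max\Big\{\max_i\sum_j(1+\varrho(i,j))|M_{ij}|,\ \max_j\sum_i(1+\varrho(i,j))|M_{ij}|\Big\}.$$
This norm is submultiplicative. It bounds the operator norms on $\ell_1$, $\ell_2$ and $\ell_\infty$.

**Algorithm 1: Local frame at accuracy $\tau$**

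1. Set $m=\lceil C/\tau\rceil$ and $S=0$.
2. While $Y=(I+S)^{-1}$ satisfies $\|\hat\Phi(Y)\|>\tau/4$, draw $u$ as in Lemma 2, record it, and add $\hat\Phi(uu^\top)$ to $S$.
3. For each recorded $u$, diagonalize $\hat\Phi(\hat\Phi(uu^\top))$. For each eigenpair $(\omega,v)$ with $\omega\ge\kappa=\tau^C$, append the column $\sqrt{\omega/\tau}\,v$ to the output $V$.

**Theorem 1 (Local Frame).** *Fix $\tau\in(0,1/2)$. Algorithm 1 uses $d^{C/\tau}$ samples and operations. With probability at least $1-2d^{-2}$, the columns of $V$ can be assigned centers, at most $\tau^{-C}$ per vertex, such that*
$$\|V\|_\star\le\tau^{-C}\qquad\text{and}\qquad D\preceq\tau(I+VV^\top). \tag{2}$$

The algorithms never need to know the centers.

## 5 LATENT FGMs ENABLE POLYNOMIAL-TIME OPTIMIZATION

### 5.1 Regret Guarantees

**Definition 1.** For $\phi:(0,1)\to\mathbb N$, a graph on $d$ vertices is *$\phi$-hyperfinite* if, for every $\eta$, one can delete at most $\eta d$ edges and leave components with at most $\phi(\eta)$ vertices.

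Bounded-degree graphs of bounded treewidth, bounded-degree planar graphs, and grids of fixed dimension are hyperfinite with $\phi$ independent of $d$.

We consider the objective with weight decay, $F_\lambda(x)=f(x)-\lambda\|x\|^2$.

**Theorem 2 (DDO with a Latent FGM).** *Fix $\varepsilon,\lambda\in(0,1)$ and $\phi$. There is an algorithm, with sample size and running time polynomial in $d$, that has the following guarantee. If $\mathcal G$ is $\phi$-hyperfinite, then with probability at least $1-1/d$ its output satisfies*
$$F_\lambda(\hat x)\ge\max_{x\in\mathbb R^d}F_\lambda(x)-\varepsilon d.$$

For a policy $\pi$, let $J(\pi)=\mathbb E_\pi f$. Since $J(\pi)\le\max F_\lambda+\lambda\mathbb E_\pi\|x\|^2$, choosing $\lambda=\varepsilon/R$ gives a regret bound.

**Corollary 1.** *For every fixed $R\ge1$, the algorithm attains $J(\pi)-f(\hat x)\le2\varepsilon d$ simultaneously for all policies with $\mathbb E_\pi\|x\|^2\le Rd$.*

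**Coverage.** If the latent clique marginals of $\pi$ have density ratio at most $R$ with respect to the data, each latent coordinate has second moment at most $R$. Corollary 1 therefore competes with every policy that has bounded clique-wise coverage, although the cliques and their coordinates are unknown.

**Comparison with the dataset.** The function $f$ is $\sqrt d$-Lipschitz. By Gaussian concentration, with probability at least $1-1/d$ every observed design has value at most $\mathbb Ef+\sqrt{2d\log(Nd)}$. Gaining $\Omega(d)$ by selection thus takes $e^{\Omega(d)}$ samples.

### 5.2 The Algorithm

Two lemmas let us pass from Gaussian averages to designs far from the data. The first shows that $f$ is almost linear in the directions missed by the frame.

**Lemma 3.** *For each $\gamma>0$ there is $\tau_0=\tau_0(\gamma,\Delta)\in(0,1)$ such that, if $\|v\|\le1$ and $v^\top Dv\le\tau_0$, then*
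$$|v^\top(\nabla f(x)-b)|\le\gamma(\|x\|+\sqrt d)\qquad\text{for all }x.$$

The second provides a surrogate that is accurate on a box in the hidden coordinates.

**Lemma 4.** *Fix $T,\gamma>0$. With polynomially many samples and operations, we can compute a polynomial $p$ such that, with probability at least $1-d^{-2}$,*
$$\|\nabla p(x)-\nabla f(x)\|_\infty\le\gamma\qquad\text{whenever }\|x\|_\infty\le T.$$

We do not know the orientation of this box. However, combinations of frame vectors with bounded coefficients always stay inside a box of this kind.

**Algorithm 2: DDO with a latent FGM**

1. Compute $V$ by Algorithm 1 and $p$ by Lemma 4.
2. Set $W=q(VV^\top)V$ and $Y=I-WW^\top$, where the polynomial $q(s)$ approximates $(1+s)^{-1/2}$.
3. Start from $a=0$, with each coordinate restricted to a finite grid $\Gamma$. While changing at most $K$ coordinates can increase $\hat\Psi(a)=p(Wa)-\lambda\|a\|^2$ by more than $\varepsilon$, make such a change.
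4. Return $\hat x=Wa+Y\hat b/(2\lambda)$.

The parameters are specified in Appendix B.6. None depends on $d$.

### 5.3 The Assumption on the Graph

Small cliques alone do not make optimization computationally easy.

**Proposition 1.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the guarantee of Corollary 1 cannot be achieved in polynomial time, for every fixed $\varepsilon$ and $R$, on all graphs of degree three. This holds even when $U$ and $g$ are known.*

## 6 GRAPH DISCOVERY

Discovering structure does not require hyperfiniteness. Let $\beta(r)=\max_i|B_r(i)|\le2\Delta^r$.

**Theorem 3 (Discovery of a Latent FGM).** *Fix $\varepsilon\in(0,1/2)$. Using $d^{C/\varepsilon}$ samples and operations, we can compute an orthogonal matrix $\hat U$, a graph $\hat{\mathcal G}$ and a polynomial $\hat g$ with FGM $\hat{\mathcal G}$. With probability at least $1-1/d$, the following hold for $K=\varepsilon^{-C}\beta(\varepsilon^{-C})$.*

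1. *$\mathbb E\big(f(x)-\hat g(\hat Ux)\big)^2\le\varepsilon d$.*
2. *$\hat{\mathcal G}$ has maximum degree at most $K$.*
3. *The non-isolated vertices of $\hat{\mathcal G}$ admit a map into $\mathcal G$, at most $K$-to-one, that sends adjacent vertices to vertices at distance at most $K$.*

The number $K$ is bounded independently of $d$. For chains and grids it is polynomial in $1/\varepsilon$.

The third property shows that the discovered graph inherits the large-scale structure of the hidden one. For example, bounded treewidth is preserved: in a tree decomposition of $\mathcal G$, replace each bag by the preimage of its $K$-neighborhood.

The algorithm enlarges the local frame until the subspace it covers is almost invariant under the mean Hessian. It then selects a well-conditioned subset of the frame and orthogonalizes it. On the remaining subspace $f$ is almost quadratic, so diagonalizing the mean Hessian removes almost all interactions there. This last step is what allows us to dispense with identifiability.

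## 7 CONCLUSION

A bounded-degree FGM hidden by a rotation can be approximately recovered from offline data in polynomial time. On hyperfinite graphs, it can also be used to find near-optimal designs in polynomial time. Thus the dependence of FGMs on the choice of basis does not prevent their discovery.

These results establish tractability and do not yet give a practical method. The exponents depend on the degree and the accuracy, and they are large. We also assume that a Gaussian representation is available that is correct up to rotation. Correlated latent factors, unbounded degrees, and guarantees for gradient-based training remain open.

## A Auxiliary Facts

**Fact 1 (Borell–TIS inequality).** If a bounded, separable, centered Gaussian process has all variances at most $\sigma^2$, its supremum exceeds its expected supremum by $\sigma s$ with probability at most $e^{-s^2/2}$.

**Fact 2 (Hermite polynomials).** We have $\partial_ih_\alpha=\sqrt{\alpha_i}\,h_{\alpha-e_i}$. Hypercontractivity gives $\|h_\alpha\|_{L^4}^2\le3^{|\alpha|}$. In one variable, Cramér's inequality gives $|h_j(t)|\le2e^{t^2/4}$ for every $j$.

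**Fact 3 (Spielman and Srivastava, 2012, Theorem 2).** Let $W\ne0$ have $n$ columns, and let $\varepsilon\in(0,1)$. In polynomial time one can find a set $J$ of columns such that
$$|J|\ge\Big\lfloor(1-\varepsilon)^2\frac{\|W\|_F^2}{\|W\|^2}\Big\rfloor,\qquad W_J^\top W_J\succeq\frac{\varepsilon^2\|W\|_F^2}{n}I.$$

## B Omitted Proofs

### B.1 Proof of Lemma 1

Row $i$ of $H$ is supported on $B_1(i)$ and depends only on the variables in $B_1(i)$. Hence $\|H\|\le\Delta+1$, and
$$\text{row }i\text{ of }H_\alpha\text{ is supported on }B_1(i),\text{ and vanishes unless }\operatorname{supp}\alpha\subseteq B_1(i). \tag{3}$$
If $\operatorname{dist}(i,j)>2$, no nonzero $\alpha$ is supported in both $B_1(i)$ and $B_1(j)$. This proves part 1.

For part 2, Parseval's identity and Fact 2 give
$$v^\top(D-\Phi(I))v=\sum_{|\alpha|>m}\|H_\alpha v\|^2\le\frac1m\sum_i\mathbb E\|\nabla(Hv)_i\|^2\le\frac{(\Delta+1)^3}{m}\|v\|^2.$$

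For part 3, note that $|f(x)|\le d+\sqrt d\|x\|$. Fact 2 then gives $\mathbb E[y^2h_\alpha^2]\le Cd^23^{|\alpha|}$. Summing over $\alpha$,
$$\mathbb E\|\hat f_k-\Pi_kf\|_{L^2}^2\le Cd^2(3d+3)^k/N. \tag{4}$$
A polynomial $p$ of degree $k$ satisfies $\|\mathbb E\nabla p\|\le\|p\|_{L^2}$ and $\mathbb E\|\nabla^2p\|_F^2\le k^2\|p\|_{L^2}^2$. Markov's inequality now gives the first claim. The second follows from $\sum H_\alpha^2\preceq CI$ and the Cauchy–Schwarz bound
$$\Big\|\sum_\alpha X_\alpha YX'_\alpha\Big\|\le\Big\|\sum_\alpha X_\alpha^2\Big\|^{1/2}\|Y\|\Big\|\sum_\alpha X_\alpha'^2\Big\|^{1/2}$$
for symmetric $X_\alpha,X'_\alpha$. ∎

### B.2 Proof of Lemma 2

Put $P=\Phi(Y)$, $\hat P=\hat\Phi(Y)$, $M=PZ$ and $\hat M=\hat P\hat Z$, using the same Gaussians in $Z$ and $\hat Z$. Write $M_S$ for the restriction of $M$ to a set $S$ of rows.

By (3) and Lemma 1, row $i$ of $M$ is supported on $B_3(i)$. It involves only those $\zeta_\alpha$ with $\emptyset\ne\operatorname{supp}\alpha\subseteq B_3(i)$. Thus sets of rows at pairwise distance at least $7$ are mutually independent and have disjoint supports. Each row and column has at most $q=2\Delta^3$ nonzero entries.

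Let $\sigma^2=\max_{\|v\|=\|w\|=1}\operatorname{Var}(v^\top Mw)$. The matrix $P$ is positive semidefinite, has at most $2\Delta^2$ nonzero entries per row, and has norm at least $\nu/2$. Some $i$ therefore has $P_{ii}\ge\nu/C$. Since $\Phi(I)\succeq P$,
$$\mathbb E\|M_{\{i\}}\|^2=(P\Phi(I)P)_{ii}\ge(P^3)_{ii}\ge P_{ii}^3.$$
It follows that $\sigma^2\ge\nu^3/C$.

Set $\theta=\Delta^{-18}/9$ and $t=\sigma\sqrt{2L\log d}$. For $L$ large enough in terms of $\Delta$, each of the following four events fails with probability $O(d^{-10})$.

*(a) Every copy satisfies $\|Z\|,\|\hat Z\|\le C\sqrt{\log d}$ and $\|\hat M-M\|\le d^{-18}$.*

The matrix $Z$ has at most $\Delta+1$ nonzero entries per row, each of variance at most one. Also $\mathbb E\|\hat Z-Z\|_F^2\le d^{-40}$, so Fact 1 gives $\|\hat Z-Z\|_F\le d^{-19}$ except with exponentially small probability. A union bound gives (a).

*(b) The selected copy satisfies $\|M\|,\|\hat M\|\ge(1-\theta)t$.*

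Fix $v,w$ attaining $\sigma$. The largest of the $d^L$ independent Gaussians $v^\top Mw$ exceeds $(1-\theta/2)t$, except with probability $\exp(-d^{\Omega(1)})$. Now apply (a).

*(c) Every copy has at most $k_0=2\Delta^6(L+10)$ heavy rows, where a row is heavy if it has an entry of absolute value greater than $\theta t/q$.*

A given row is heavy with probability at most $2q\,d^{-L\theta^2/q^2}\le d^{-2}$, provided $L\ge3q^2/\theta^2$. Among $k_0$ rows, we can choose $L+10$ at pairwise distance at least $7$. By independence, the failure probability is at most $d^L\cdot d^{L+10}\cdot d^{-2(L+10)}=d^{-10}$.

*(d) Put $r=6k_0$. For every copy and every vertex $c$,*
$$\|M_{B_r(c)}\|^2+\|M_{[d]\setminus B_{r+6}(c)}\|^2\le(1+\theta)^2t^2.$$

Call the two sets of rows $S$ and $T$. The square root of the left side is the supremum of $v^\top M_Sw+v'^\top M_Tw'$ over $\|w\|=\|w'\|=1$ and $\|v\|^2+\|v'\|^2=1$. The two terms are independent, so every variance is at most $\sigma^2$. The expected supremum is at most
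$$2\mathbb E\|M\|\le2q\,\mathbb E\max_{i,j}|M_{ij}|\le6q\sigma\sqrt{\log d}.$$
Fact 1 and a union bound prove (d) once $6q+\sqrt{2(L+11)}\le(1+\theta)\sqrt{2L}$.

Assume that all four events hold, and consider the selected copy. Its non-heavy rows form a matrix of norm at most $\theta t$. Group the heavy rows into clusters by linking rows at distance at most $6$. Each cluster lies in a ball of radius $r$. Different clusters have disjoint column supports, so the norm of the heavy part is the largest norm of a cluster. By (b), some vertex $c$ therefore has $\|M_{B_r(c)}\|\ge(1-2\theta)t$.

Let $T_k=[d]\setminus B_{r+6k}(c)$ and $s=\|\hat M\|$. By (d) and (b),
$$\|M_{T_1}\|^2\le6\theta t^2\le9\theta s^2=\Delta^{-18}s^2.$$
By (a), $\|s^2u-MM^\top u\|\le d^{-17}$, and $s\ge1$ for large $d$. Entries of $MM^\top$ vanish at distance greater than $6$. Restricting to the rows in $T_{k+1}$ thus gives
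$$\|u_{T_{k+1}}\|\le\Delta^{-18}\|u_{T_k}\|+d^{-17}\qquad(k\ge1).$$
Iterating, we obtain $|u_i|\le C\Delta^{-3\operatorname{dist}(i,c)}+2d^{-17}\le C\Delta^{-3\varrho(i,c)}$.

Finally, $s=\|\hat Z\hat Pu\|\le C\sqrt{\log d}\,\|\hat Pu\|$, so $\|\hat Pu\|\ge\sigma/C$. Hence $u^\top\hat Pu\ge\|\hat Pu\|^2/\|\hat P\|\ge\nu^3/C$. ∎

### B.3 Proof of Theorem 1

Condition on the event of Lemma 1(3). The choice of $m$ ensures $D\preceq\hat\Phi(I)+(\tau/4)I$.

Call a positive semidefinite matrix $R$ *localized at $c$* if $R_{ii}\le C\Delta^{-6\varrho(i,c)}$ for all $i$. By (1), its trace is at most $C$. By (3),
$$\hat\Phi(R)_{ii}\le C\max_{j\in B_1(i)}R_{jj}+Cd^{-20},$$
so $\hat\Phi(R)$ is also localized at $c$, with a larger constant. Whenever Lemma 2 succeeds, both $R_u=\hat\Phi(uu^\top)$ and $\hat\Phi(R_u)$ are therefore localized at the center of $u$.

**Termination.** Suppose that all calls to Lemma 2 so far have succeeded, and that $\mu$ of them have center $c$. Consider one such call, and let $S'\preceq S$ be the sum of the earlier matrices $R_u$ with center $c$. Then
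$$\frac{\det(I+S'+R_u)}{\det(I+S')}\ge1+\operatorname{tr}\big((I+S')^{-1}R_u\big)\ge1+u^\top\hat\Phi(Y)u\ge1+\tau^3/C.$$
Multiply these inequalities. Hadamard's inequality, the bound $\log(1+s)\le\sqrt s$, and (1) give
$$\mu\log(1+\tau^3/C)\le\sum_i\log\big(1+C\mu\Delta^{-6\varrho(i,c)}\big)\le C\sqrt\mu.$$
Hence $\mu\le\mu_0=C\tau^{-6}$. The loop stops within $\mu_0d$ iterations unless one of the first $\mu_0d+1$ calls fails, which has probability at most $d^{-2}$. We abort any longer run.

**Coverage.** At termination, $S\succeq I-Y$. Therefore
$$\sum_u\hat\Phi(R_u)=\hat\Phi(S)\succeq\hat\Phi(I)-\hat\Phi(Y)\succeq D-(\tau/2)I.$$
Let $E_u$ be the part of $\hat\Phi(R_u)$ discarded in step 3, and let $c$ be the center of $u$. We have
$$(E_u)_{ii}\le\min\{\kappa,C\Delta^{-6\varrho(i,c)}\}\le C\kappa^{1/3}\Delta^{-4\varrho(i,c)}.$$
Since $E_u\succeq0$, this gives $|(E_u)_{ij}|\le C\kappa^{1/3}\Delta^{-2\varrho(i,c)-2\varrho(j,c)}$. By (1), every absolute row sum of $\sum_uE_u$ is at most $C\mu_0\kappa^{1/3}$. This is at most $\tau/2$ if the exponent in $\kappa=\tau^C$ is large enough. Thus $\tau VV^\top\succeq D-\tau I$.

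**Locality.** Each $u$ contributes at most $C/\kappa$ columns, and we give them the center of $u$. Their entries satisfy $V_{ij}^2\le\hat\Phi(R_u)_{ii}/\tau\le C\tau^{-1}\Delta^{-6\varrho(i,j)}$. Each vertex is the center of at most $C\mu_0/\kappa\le\tau^{-C}$ columns. The bound on $\|V\|_\star$ follows from (1). ∎

### B.4 Proof of Lemma 3

Let $\psi=v^\top\nabla f$ and $s_i=\sum_{j\in B_1(i)}|v_j|$, so that $\|s\|\le\Delta+1$. Changing $x_i$ alone changes $\psi$ by at most $2s_i$.

Write $\partial_i\psi=(Av)_i+r_i$. The function $r_i=((H-A)v)_i$ depends on at most $\Delta+1$ variables and is $Cs_i$-Lipschitz. Moreover, $\sum_i\|r_i\|_{L^2}^2=v^\top Dv$.

Fix $T\ge1$, and let $\delta_i$ be the supremum of $|r_i|$ on $[-T^2,T^2]^d$. Average $|r_i|$ with respect to Gaussian measure over a cube of side $T^{-2}$ around a maximizer, in the variables on which $r_i$ depends. This gives
$$\delta_i\le Cs_i/T^2+K_T\|r_i\|_{L^2},$$
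where $K_T>1$ depends only on $T$ and $\Delta$. With $\tau_0=(K_TT^2)^{-2}$, we get $\|\delta\|\le C/T^2$.

Integrating $\partial_i\psi$ along the $i$-th axis from $-T^2$ to $T^2$ shows that $|(Av)_i|\le\delta_i+s_i/T^2$. Hence, on $[-T^2,T^2]^d$,
$$\|\nabla\psi\|_1\le\sum_i(2\delta_i+s_i/T^2)\le C\sqrt d/T^2.$$

Given $x$, let $x'$ be obtained by clipping its coordinates to $[-T,T]$. Then $|\psi(x')-\psi(0)|\le C\sqrt d/T$. At most $\|x\|^2/T^2$ coordinates are clipped, so Cauchy–Schwarz gives $|\psi(x)-\psi(x')|\le2\|s\|\|x\|/T$. Altogether,
$$|\psi(x)-\psi(0)|\le C(\|x\|+\sqrt d)/T.$$
Averaging over Gaussian $x$ gives $|v^\top b-\psi(0)|\le C\sqrt d/T$. The lemma follows by taking $T$ large. ∎

### B.5 Proof of Lemma 4

For $\rho\in(0,1)$, define $\mathsf T_\rho\psi(x)=\mathbb E\psi(\rho x+\sqrt{1-\rho^2}\,\xi)$ with $\xi\sim\mathcal N(0,I)$. This operator multiplies $h_\alpha$ by $\rho^{|\alpha|}$. Put $p_0=\rho^{-1}\mathsf T_\rho\Pi_kf$ and $p=\rho^{-1}\mathsf T_\rho\hat f_k$. Then $\partial_ip_0=\Pi_{k-1}\mathsf T_\rho\partial_if$.

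Each $\partial_if$ depends on at most $\Delta+1$ variables, is bounded by one, and is $C$-Lipschitz. On $[-T,T]^d$, we therefore have
$$|\mathsf T_\rho\partial_if-\partial_if|\le C\big((1-\rho)T+\sqrt{1-\rho^2}\big).$$
Cramér's inequality gives, on the same box,
$$|\partial_ip_0-\mathsf T_\rho\partial_if|\le(2e^{T^2/4})^{\Delta+1}\sum_{j\ge k}(j+1)^{\Delta+1}\rho^j.$$
Choose $\rho$, and then $k$, to make both bounds at most $\gamma/3$. These choices do not depend on $d$.

For $|\alpha|\le k$, the functions $\partial_ih_\alpha$ are bounded on the box independently of $d$. Hence $|\partial_i(p-p_0)|\le O(d^{k/2})\|\hat f_k-\Pi_kf\|_{L^2}$ there. By (4) and Markov's inequality, polynomially many samples make this at most $\gamma/3$ with the required probability. ∎

### B.6 Proof of Theorem 2

We prove the bound with $C\varepsilon$ in place of $\varepsilon$, which suffices after rescaling.

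**Step 1: reduction to frame coefficients.** Set $\gamma=\varepsilon\lambda^2$, and apply Theorem 1 with $\tau=\tau_0(\gamma,\Delta)/2$. Let $\mu\ge1$ be the resulting bound on the number of columns per center. Then $V$ has $n\le\mu d$ columns.

By the Weierstrass theorem, there is a polynomial $q$, depending only on $\tau$ and $\Delta$, such that
$$0\le1-sq(s)^2\le\frac2{1+s}$$
on an interval $[0,\tau^{-C}]$ containing the spectrum of $VV^\top$. The matrices $W$ and $Y$ of Algorithm 2 then satisfy $0\preceq Y\preceq I$ and $\|W\|\le1$. Since $Y$ commutes with $VV^\top$, (2) gives $YDY\preceq2\tau I$. Submultiplicativity gives $\|W\|_\star\le\Lambda$ for some $\Lambda\ge1$ independent of $d$.

Apply Lemma 3 to $v=Yz/\|z\|$ and integrate along a segment. For all $x,z$,
$$|f(x+Yz)-f(x)-b^\top Yz|\le\gamma\|z\|(\|x\|+\|z\|+\sqrt d). \tag{5}$$
The right side is at most $C\varepsilon d$ when $\|x\|,\|z\|\le2\sqrt d/\lambda$.

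Define $\Psi(a)=f(Wa)-\lambda\|a\|^2$. As $f$ is Lipschitz, $F_\lambda$ has a maximizer $x^\star$. The equation $\nabla f(x^\star)=2\lambda x^\star$ gives $\|x^\star\|_\infty\le1/(2\lambda)$. Thus $a^\star=W^\top x^\star$ lies in $[-T,T]^n$, where $T=\Lambda/\lambda$. We also have
$$x^\star=Wa^\star+Yx^\star,\qquad\|x^\star\|^2=\|a^\star\|^2+x^{\star\top}Yx^\star.$$
By (5) and the inequality $b^\top Yx-\lambda x^\top Yx\le b^\top Yb/(4\lambda)$,
$$F_\lambda(x^\star)\le\Psi(a^\star)+\frac{b^\top Yb}{4\lambda}+C\varepsilon d. \tag{6}$$

For the converse, note that the block matrix $[W,\ Y^{1/2}]$ has norm one. Hence $\|Wa+Yb/(2\lambda)\|^2\le\|a\|^2+b^\top Yb/(4\lambda^2)$. Since $\|b\|\le\sqrt d$, (5) gives
$$F_\lambda\Big(Wa+\frac{Yb}{2\lambda}\Big)\ge\Psi(a)+\frac{b^\top Yb}{4\lambda}-C\varepsilon d\qquad\text{if }\|a\|\le\frac{2\sqrt d}\lambda. \tag{7}$$
Replacing $b$ by $\hat b$ on the left changes the value by $o(1)$.

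**Step 2: the grid and the surrogate.** On $[-T,T]^n$, we have $|\partial_j\Psi|\le3\Lambda$. Let $\Gamma$ be a grid in $[-T,T]$ that contains $0$ and $\pm T$ and has mesh at most $\varepsilon/(3\Lambda\mu)$. Rounding $a^\star$ gives $a^\circ\in\Gamma^n$ with $\Psi(a^\circ)\ge\Psi(a^\star)-\varepsilon d$.

Apply Lemma 4 with radius $\Lambda T$ and accuracy $\varepsilon/(2\Lambda T\mu)$. For $a,a'\in[-T,T]^n$, we get
$$|(\Psi-\hat\Psi)(a)-(\Psi-\hat\Psi)(a')|\le\frac{\varepsilon\|a-a'\|_1}{2T\mu}\le\varepsilon d. \tag{8}$$
Thus $\hat\Psi$ varies by $O(d)$ on the grid, and local search stops after $O(d)$ moves. For constant $K$, each move takes polynomial time.

The final point $\hat a$ satisfies $\Psi(\hat a)\ge\Psi(0)-\varepsilon d$. Therefore $\lambda\|\hat a\|^2\le\sqrt d\,\|\hat a\|+d$, and so $\|\hat a\|\le2\sqrt d/\lambda$.

**Step 3: a local optimum is nearly global.** Let $G$ be the adjacency matrix of $\mathcal G$, and put $M=|W|^\top(I+G)|W|$, with absolute values taken entrywise. Then $|\partial_j\partial_k\Psi|\le M_{jk}$ everywhere for $j\ne k$, and $\|M\|_\star\le C\Lambda^2$.

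Delete at most $\eta d$ edges as in Definition 1. Group the columns of $W$ according to the component that contains their center. This gives at most $d$ groups, each of size at most $K=\mu\phi(\eta)$.

Fix a constant $r$. Pairs with $\varrho(j,k)>r$ contribute at most $n\|M\|_\star/r$ to $\sum M_{jk}$. If $\varrho(j,k)\le r$ and $j,k$ lie in different groups, the center of $j$ is within distance $r$ of an endpoint of a deleted edge. There are at most $4\mu\eta d\Delta^r$ such indices $j$. Consequently,
$$\sum_{j,k\text{ in different groups}}M_{jk}\le C\Lambda^2\mu d\,(1/r+\eta\Delta^r)\le\frac{\varepsilon d}{4T^2},$$
where we choose first $r$ and then $\eta$, both independently of $d$.

Let $z=a^\circ-\hat a$, and let $z_J$ be its restriction to a group $J$, extended by zero. Then
$$\Psi(\hat a+z)-\Psi(\hat a)-\sum_J\big[\Psi(\hat a+z_J)-\Psi(\hat a)\big]=\int_0^1\sum_Jz_J^\top\big[\nabla\Psi(\hat a+tz)-\nabla\Psi(\hat a+tz_J)\big]dt.$$
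Since $\|z\|_\infty\le2T$, the right side is at most $\varepsilon d$. Each $z_J$ is an allowed move, so it improves $\hat\Psi$ by at most $\varepsilon$. Summing the first inequality of (8) over the groups, we obtain
$$\Psi(a^\circ)-\Psi(\hat a)\le\varepsilon d+\varepsilon d+\frac{\varepsilon\|z\|_1}{2T\mu}\le3\varepsilon d.$$
Combining this with (6) and (7) completes the proof. ∎

### B.7 Proof of Proposition 1

Given a cubic graph with edge set $\mathcal E$, let $g(x)=-\frac1{10}\sum_{ij\in\mathcal E}\tanh x_i\tanh x_j$. This function satisfies Assumption 1, and we can generate its dataset. Its supremum is $(2\,\mathrm{maxcut}-|\mathcal E|)/10$. For a large constant $R$, some point of $\{\pm\sqrt R\}^d$ comes within $\varepsilon d$ of this value.

Given $\hat x$, draw independent signs with means $\tanh\hat x_i$. The expected size of the resulting cut is $|\mathcal E|/2+5g(\hat x)$. The guarantee of Corollary 1 would thus give a randomized approximation scheme for Max-Cut on cubic graphs. That problem is APX-hard (Alimonti and Kann, 2000). ∎

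### B.8 Proof of Theorem 3

We may assume $\varepsilon\le1/8$ and prove the first claim with $C\varepsilon$ in place of $\varepsilon$. Let $V$ be the output of Algorithm 1 with $\tau=\varepsilon$.

**Step 1: making the frame almost invariant.** Put $\bar A=\hat A/(\Delta+2)$, so that $\|\bar A\|\le1$. Let $V_k$ be the concatenation of $V$ with the matrices $\sqrt2\cos(l\bar A)V$ and $\sqrt2\sin(l\bar A)V$ for $1\le l\le k$. Its columns inherit their centers from $V$. Define
$$S_k=V_kV_k^\top=\sum_{|l|\le k}e^{\mathrm il\bar A}VV^\top e^{-\mathrm il\bar A},\qquad Y_k=(I+S_k)^{-1}.$$
The traces of the $Y_k$ decrease and lie in $[0,d]$. Choose $k\le\varepsilon^{-3}$ with $\operatorname{tr}(Y_k-Y_{k+1})\le\varepsilon^3d$, and write $Y=Y_k$.

Both $Y$ and $e^{\mathrm i\bar A}Ye^{-\mathrm i\bar A}$ dominate $Y_{k+1}$, and they have the same trace. Their difference therefore has trace norm at most $2\varepsilon^3d$. Its operator norm is at most one, so its squared Frobenius norm is also at most $2\varepsilon^3d$. Now work in an eigenbasis of $\bar A$, and use $|e^{\mathrm is}-1|\ge|s|/2$ for $|s|\le2$. Together with (2), this gives
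$$\|[\hat A,Y]\|_F^2\le C\varepsilon^3d,\qquad\operatorname{tr}(YD)\le\varepsilon d. \tag{9}$$

**Step 2: extracting a basis.** By pigeonholing, choose an interval $(t,t+\varepsilon)\subseteq[1/4,1/2]$ that contains at most $8\varepsilon d$ eigenvalues of $Y$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $[0,t]$ and to zero on $[t+\varepsilon,1]$, with $|\chi^{(j)}|\le C\varepsilon^{-j}$ for $j\le3$. Set
$$\psi(s)=\frac{\chi(s)}{\sqrt{1-s}},\qquad W=\psi(Y)\,Y^{1/2}V_k,$$
with $\psi(1)=0$. Since $Y^{1/2}S_kY^{1/2}=I-Y$, we have $WW^\top=\chi(Y)^2\preceq I$. The matrix $W$ has at most $\mu=\varepsilon^{-C}$ columns per center.

If $\|W\|_F^2<\varepsilon d$, let $J$ be empty. Otherwise, obtain $J$ from Fact 3. In both cases,
$$|J|\ge\|W\|_F^2-3\varepsilon d,\qquad W_J^\top W_J\succeq\varepsilon^CI.$$
Put $Q=W_J(W_J^\top W_J)^{-1/2}$ and $P=QQ^\top$.

Let $P_0$ be the spectral projector of $Y$ on $[0,t+\varepsilon)$. Then $P\preceq P_0$, and both $\operatorname{tr}(P_0-P)$ and $\|P_0-\chi(Y)\|_F^2$ are at most $C\varepsilon d$. An entrywise comparison in an eigenbasis of $Y$ gives $\|[\hat A,\chi(Y)]\|_F\le(C/\varepsilon)\|[\hat A,Y]\|_F$. Also, $I-P_0\preceq4Y$. Thus (9) implies
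$$\|[\hat A,P]\|_F^2\le C\varepsilon d,\qquad\operatorname{tr}((I-P)D)\le C\varepsilon d.$$

Let the columns of $Q'$ be an orthonormal eigenbasis of the compression of $\hat A$ to the range of $I-P$. Set $\hat U=[Q,\ Q']^\top$, and define $w_{jl}=\mathbb E(\hat UH\hat U^\top)_{jl}^2$. Splitting each $w_{jl}$ into a squared mean and a variance gives
$$\sum_{j\ne l,\ \{j,l\}\not\subseteq J}w_{jl}\le2\|[\hat A,P]\|_F^2+2\|\hat A-A\|_F^2+2\operatorname{tr}((I-P)D)\le C\varepsilon d. \tag{10}$$

**Step 3: orthogonalization preserves locality.** For a located matrix $M$, define
$$\ell(M)=\sup_\varphi\big\|\big((\varphi(i)-\varphi(j))M_{ij}\big)_{i,j}\big\|,$$
where $\varphi$ ranges over real functions of the centers that are $1$-Lipschitz for $\varrho$. We have $\ell(M)\le\|M\|_\star$. The seminorm $\ell$ does not increase on submatrices and is subadditive under concatenation. The matrix inside the norm is a commutator, so the product rule gives
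$$\ell(MM')\le\ell(M)\|M'\|+\|M\|\ell(M').$$
For symmetric $M$ whose rows and columns have the same centers, we use three further rules.

- Duhamel's formula gives $\ell(e^{\mathrm isM})\le|s|\ell(M)$.
- If $M\succeq\delta I$, the formula $M^{-1/2}=\frac2\pi\int_0^\infty(M+s^2I)^{-1}ds$ gives $\ell(M^{-1/2})\le\delta^{-3/2}\ell(M)$.
- If $0\preceq M\preceq I$, then $\ell(\psi(M))\le\varepsilon^{-C}\ell(M)$. To see this, extend $\psi$ smoothly to a function supported in $[-1,1]$, and apply Fourier inversion and the first rule. The bounds on three derivatives give $\int|s\hat\psi(s)|\,ds\le\varepsilon^{-C}$.

Now $\|V\|_\star\le\varepsilon^{-C}$, while $\|\hat A\|_\star\le C$ and $\|H(x)\|_\star\le C$ for every $x$. Applying the rules in turn, each of
$$V_k,\quad Y^{1/2},\quad Y,\quad\psi(Y),\quad W_J,\quad Q,\quad Q^\top H(x)Q$$
has both operator norm and $\ell$ at most $\ell_0=\varepsilon^{-C}$. For the last matrix, take $\varphi=\varrho(\cdot,j)$, consider column $j$, and average over $x$. This gives
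$$\sum_{l\in J}\varrho(j,l)^2w_{jl}\le\ell_0^2\qquad(j\in J). \tag{11}$$

**Step 4: selecting edges.** Compute $\hat w_{jl}=\sum_{|\alpha|\le m}(\hat U\hat H_\alpha\hat U^\top)_{jl}^2$. By Lemma 1,
$$\hat w_{jl}\le w_{jl}+d^{-19},\qquad\sum_{j,l}|\hat w_{jl}-w_{jl}|\le\operatorname{tr}(D-\Phi(I))+o(1)\le C\varepsilon d.$$
Let $\kappa$ be the largest of $1,\frac12,\frac14,\dots$ such that the pairs $j\ne l$ in $J$ with $\hat w_{jl}<\kappa$ have total estimated weight at most $3\varepsilon d$. The edges of $\hat{\mathcal G}$ are the remaining pairs in $J$.

To bound $\kappa$, set $r=\ell_0/\sqrt\varepsilon$. By (11), pairs in $J$ at distance greater than $r$ have total estimated weight at most $\varepsilon d+o(1)$. There are at most $d\mu\beta(r)$ other pairs. Hence $\kappa\ge\varepsilon/(2\mu\beta(r))$.

Every edge has $w_{jl}\ge\kappa/2$. Since $\sum_lw_{jl}\le(\Delta+1)^2$, all degrees are at most $C/\kappa$. By (11), every edge has $\varrho(j,l)\le\ell_0\sqrt{2/\kappa}$. For large $d$ this is less than $\log_\Delta d$, so it also bounds the graph distance between the centers. Claims 2 and 3 follow, with the map that sends each index in $J$ to its center.

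**Step 5: fitting the components.** By (10) and the choice of $\kappa$, the non-edges of $\hat{\mathcal G}$ have total weight $\sum w_{jl}\le C\varepsilon d$. Expand $f(\hat U^\top z)=\sum_\alpha c_\alpha h_\alpha(z)$. By Fact 2, $w_{jl}=\sum_\alpha\alpha_j\alpha_lc_\alpha^2$ for $j\ne l$. Any support that is not a clique contains a non-edge, so
$$\sum_{\operatorname{supp}\alpha\text{ not a clique}}c_\alpha^2\le C\varepsilon d.$$

Define $\hat g$ by keeping those Hermite terms of $\hat f_{m+2}(\hat U^\top z)$ whose supports are cliques of $\hat{\mathcal G}$. Then $\hat{\mathcal G}$ is an FGM of $\hat g$. Keeping these terms is an orthogonal projection in $L^2$, and
$$\|f-\hat f_{m+2}\|_{L^2}^2\le\mathbb E\|H\|_F^2/m^2+d^{-40}\le C\varepsilon d.$$
The triangle inequality proves claim 1. All steps take at most $d^{C/\varepsilon}$ operations. ∎
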